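# WHAT FORESIGHT IS WORTH IN A WAR: SHARP PROPHET INEQUALITIES FOR SUCCESS RUNS

Claude

*Autonomous unpublished manuscript*

In Starr's game a coin with probability $p$ of heads is tossed at a constant cost, and a player who stops collects the current run of heads, less what he has spent. We compare him with a prophet who foresees every toss. For each $p$ we find the exact supremum, over all horizons and costs in $[0,1]$, of the prophet's expected advantage; for a fair coin it is $1.89005\ldots$. For independent coins whose probabilities of heads are at most $p$, and arbitrary nonrandom costs, we find the best lower bound on the probability that the prophet's payoff exceeds the value of the game by no more than a given amount.

**1. Introduction.** Starr [10] advises a nation which hopes to end a war on a long string of victories. After the peace a historian will point to the moment at which it should have been signed. We ask how much better the historian can do.

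A coin with probability $p$ of heads, $0<p<1$, may be tossed at most $n$ times, at a cost $c$ per toss, $0\le c\le 1$. Put $q=1-p$. Let $r_k$ be the length of the run of heads ending at toss $k$, with $r_0=0$, and let
$$\phi(k)=r_k-ck,\qquad x_n=\sup_\tau E\phi(\tau),\qquad M_n=\max_{0\le k\le n}\phi(k),$$
where $\tau$ ranges over the stopping times with $0\le\tau\le n$. Thus $x_n$ is the value of the game and $M_n$ is the payoff of a prophet. When $c=0$, $M_n$ is the longest run. The ratio of $EM_n$ to $x_n$ cannot be bounded over all costs, since $x_n=0$ when $c=p$ ([10], Corollary 2). We therefore study the difference.

We shall prove that
$$\sup_{n,c}\,(EM_n-x_n)=\Delta(p):=\frac pq+\sum_{j=-\infty}^{\infty}\frac{e^{-p^j}-(1-p^j)^+}{p^j}. \tag{1}$$
This follows from a sharp bound on $Ef(M_n-x_n)$ for all nondecreasing convex $f$ (Theorems 1 and 2). We then allow independent tosses with different probabilities of heads, all at most $p$, and arbitrary nonrandom costs. In that setting we find the best lower bound on the distribution function of the prophet's payoff at each point above the value of the game (Theorems 3 and 4). For example, if no coin favors heads, then with probability at least $\frac12$ the prophet's payoff is at most the value plus $2$.

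Starr's policy was rederived by Ross [8], and the game was extended to sums over success runs by Ferguson [1]. We borrow Ross's device of treating the first tail as the end of a game whose terminal reward is the value of starting afresh. For the extreme value theory of the longest run see [2]. Comparisons with a prophet go back to Krengel and Sucheston [7], and additive ones to Hill and Kertz [3]; for ratio inequalities for partial sums see [5] and its references. Two results are closest to (1). For i.i.d. observations in $[0,1]$ with a constant cost, the sharp bound on the difference is $1/e$. This is due to Samuel-Cahn [9], with a proof repaired by Harten; see Kösters [6]. For i.i.d. standard exponential observations without cost, the difference tends to Euler's constant $\gamma$; see Kennedy and Kertz [4]. Neither result covers the dependent, unbounded payoffs $\phi(k)$, but both constants appear in the limiting behavior of $\Delta(p)$. We know of no earlier sharp bound on the difference for success runs.

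**2. The comparison law.** Let $h$ be the function on the real line which equals $p^j$ at each integer $j$ and is linear in between. It is convex and strictly decreasing, and $h(t+1)=ph(t)$. Let $W$ have distribution function
$$F(t)=e^{-h(t)},$$
so that $W=h^{-1}(\mathcal E)$ with $\mathcal E$ standard exponential. Let $R$ be independent of $W$, with $P(R\ge j)=p^j$ for $j=0,1,\ldots$. This is the law of the initial run in an unlimited sequence of tosses. Write
$$\omega=EW,\qquad \lambda=\log(1/p),\qquad \beta=(1-c)p/q .$$

LEMMAS.

(A) *$\omega$ is the sum of the series in* (1), *and $\gamma/\lambda\le\omega\le\gamma/\lambda+\lambda/8$.*

(B) *$E(R-t)^+\le h(t+1)/q$, with equality for $t\ge-1$; and $h(s+t)\le h(s)h(t)$ for all $s,t$.*

(C) *If $g$ is bounded, nonnegative and nondecreasing, and $b\ge-1$, then*
$$\int_{-\infty}^\infty g(t)F(t)P(R>b+t)\,dt\le E(R-b)^+\,Eg(W).$$

To prove (A), note that the slope of $h^{-1}$ increases by $p^{-j}$ at the point $p^j$. Hence
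$$h^{-1}(u)=\frac{1-u}q+\sum_{j\le0}p^{-j}(u-p^j)^++\sum_{j\ge1}p^{-j}(p^j-u)^+ ,$$
and we obtain the series by putting $u=\mathcal E$ and taking expectations. Convexity and Hoeffding's lemma for a Bernoulli variable give $p^t\le h(t)\le p^te^{\lambda^2/8}$. Therefore $0\le W+\lambda^{-1}\log\mathcal E\le\lambda/8$, and $E\log\mathcal E=-\gamma$ yields the bounds.

In the first part of (B) the two sides agree at the integers $t\ge-1$ and are linear between them. On $(-\infty,0]$ the left side is linear and the right side is convex, which gives the inequality for $t<-1$. In the second part the two sides agree at integer $s$. Between consecutive integers the left side is convex in $s$ and the right side is linear.

For (C) we may take $g$ right continuous and write $g(t)F(t)=\mu(-\infty,t]$ for a finite measure $\mu$. By (B), the integral is
$$\int E(R-b-s)^+\mu(ds)\le\frac{h(b+1)}q\int h\,d\mu=E(R-b)^+\int g(t)F(t)(-h'(t))\,dt .$$
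Since $-h'F$ is the density of $W$, this proves (C).

**3. The value of foresight.** Our induction will advance one run at a time. Its step is contained in

LEMMA (D). *Let $a_0\ge a_1\ge\cdots\ge0$, and put*
$$X=(1-c)R-\beta,\qquad Y=a_R-c(R+1).$$
*If $x\ge a_0$ and $x\ge E\max(X,Y)$, then for every nondecreasing convex Lipschitz function $f$,*
$$Ef(\max(X,Y+W))\le Ef(x+W). \tag{2}$$

For proof, put $\alpha=(p-c)/q\ge-1$, so that
$$X-Y=R-a_R-\alpha. \tag{3}$$
Let $f'$ be the right derivative of $f$, and let $B(y)=Ef(y+W)$. Then $B$ is convex, with nonnegative derivative $B'(y)=Ef'(y+W)$.

Suppose first that all the $a_j$ equal one number $\theta$. Put $b=\theta+\alpha\ge-1$ and $d=E(R-b)^+$. Then
$$\begin{aligned}
Ef(\max(X,Y+W))-EB(Y)&=\int F(t)\,E[f'(Y+t);\,R>b+t]\,dt\\
&\le\int F(t)\,Ef'(Y+t)\,P(R>b+t)\,dt\\
&\le d\,EB'(Y).
\end{aligned} \tag{4}$$
The first inequality is Chebyshev's association inequality, since $f'(Y+t)$ is a nonincreasing function of $R$. The second is Lemma (C) with $g(t)=Ef'(Y+t)$. On the other hand, by convexity and $x\ge\theta\ge Y$,
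$$\begin{aligned}
B(x)-EB(Y)&=B(x)-B(\theta)+\sum_{i\ge0}p^i\,[B(\theta-ci)-B(\theta-c(i+1))]\\
&\ge(x-\theta)B'(\theta)+\frac cq\,EB'(Y)\\
&\ge(x-EY)\,EB'(Y).
\end{aligned} \tag{5}$$
Since $x\ge E\max(X,Y)=EY+d$, (4) and (5) give (2).

In the general case let
$$r=\text{least integer } j\ge0\text{ for which } j\ge a_j+\alpha, \tag{6}$$
and put $\theta=\max(a_r,\,r-1-\alpha)$. Then $0\le\theta\le a_0$ and $r-1\le\theta+\alpha\le r$. Moreover $a_j\ge\theta$ for $j<r$, and $a_j\le\theta$ for $j\ge r$. Define
$$Y^0=\theta-c(R+1),\qquad\delta=(a_R-\theta)^+,\qquad \xi(u)=x-E(a_R-u)^+ .$$
On $\{R<r\}$ we have $X\le Y^0\le Y=Y^0+\delta$. On $\{R\ge r\}$ we have $X\ge Y^0\ge Y$ and $\delta=0$. Hence $\max(X,Y)=\max(X,Y^0)+\delta$, and so $\xi(\theta)\ge E\max(X,Y^0)$. Also $\xi(u)\ge u$ for $u\le a_0$, because $x\ge a_0$. The constant case now gives
$$Ef(\max(X,Y^0+W))\le B(\xi(\theta)). \tag{7}$$
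Since $Y\le Y^0+\delta$, replacing $Y^0$ by $Y$ increases the left side of (7) by at most
$$\begin{aligned}
E[B(Y^0+\delta)-B(Y^0)]&=\int_\theta^{a_0}E[B'(u-c(R+1));\,a_R>u]\,du\\
&\le\int_\theta^{a_0}B'(\xi(u))\,P(a_R>u)\,du\\
&=B(x)-B(\xi(\theta)).
\end{aligned}$$
The last step uses $\xi'(u)=P(a_R>u)$ a.e. and $\xi(a_0)=x$. Adding this to (7) completes the proof.

THEOREM 1. *For $n\ge0$, $0\le c\le1$, and every nondecreasing convex function $f$,*
$$Ef(M_n)\le Ef(x_n+\beta+W). \tag{8}$$
*In particular,*
$$EM_n-x_n\le(1-c)p/q+\omega\le\Delta(p).$$

By monotone approximation we may suppose that $f$ is Lipschitz. If $n\le p/q$, then $M_n\le(1-c)n\le\beta$. Since $x_n\ge0$ and $EW>0$, (8) follows from Jensen's inequality.

Suppose then that $n>p/q$ and that (8) holds for all smaller horizons. Put $a_j=x_{n-j-1}$ for $j<n$ and $a_j=0$ for $j\ge n$. This sequence is nonincreasing, and $x_n\ge a_0$. Let $R$ be the initial run, the tosses being continued beyond $n$ if necessary, and define $X$, $Y$ and $r$ as above. Since $n>\alpha$, we have $r\le n$.

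Consider the policy which stops if the first $r$ tosses are heads, and otherwise plays optimally after the first tail. Lack of memory gives $E[X;R\ge r]=p^r(1-c)r$. Hence, by (3),
$$x_n\ge E[Y;R<r]+p^r(1-c)r=E\max(X,Y). \tag{9}$$

Now consider the prophet. Given $R=j<n$, his payoff is
$$\max\{(1-c)j,\ M'-c(j+1)\},$$
where $M'$ is distributed as $M_{n-j-1}$. The composition of $f$ with this expression is a nondecreasing convex function of $M'$, so the induction hypothesis applies to it. Given $R=j\ge n$, his payoff is $(1-c)n\le(1-c)j$. Together the two cases give
$$Ef(M_n)\le Ef(\beta+\max(X,Y+W)).$$
By (9), Lemma (D) applies with $x=x_n$ and the function $f(\beta+\cdot)$. This completes the induction.

The two terms of the bound have separate meanings. By (9), the player does as well as one who is told in advance how long the current run will last, but must pay a fee $\beta$ to collect it. The term $\omega$ covers his ignorance of later runs.

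**4. Sharpness.** No part of the comparison in (8) can be improved uniformly in $n$ and $c$.

THEOREM 2. *Let $c=p^r$, where $r$ is a positive integer. For every nondecreasing convex Lipschitz function $f$,*
$$\lim_{r\to\infty}\lim_{n\to\infty}Ef(M_n-x_n-\beta)=Ef(W).$$
*Consequently* (1) *holds.*

We use Theorem 3 of [10]: if $c>0$ and $l\ge0$ is the least integer with $p^{l+1}\le c$, then
$$x_n\uparrow l-c(1-p^l)/(qp^l).$$
Here $l=r-1$, so $x_n+\beta\uparrow r-1+c$. Also $M_n\uparrow M_\infty$, which is integrable by Theorem 1. The inner limit is therefore $Ef(M_\infty-r+1-c)$, and by Theorem 1 it is at most $Ef(W)$.

For the lower bound, let $R_1,R_2,\ldots$ be the lengths of the successive runs, empty runs included. Let $S_i=\sum_{k\le i}(R_k+1)$ be the time of the $i$th tail. Fix a positive integer $K$, and put
$$N=\lceil Kq/c\rceil,\qquad M^*=\max_{1\le i\le N}(R_i-ci/q).$$
Then
$$M_\infty\ge M^*-c\max_{i\le N}|S_i-i/q|.$$
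By Doob's inequality the last term has expectation $O(c\sqrt N)$, which tends to zero as $r\to\infty$. For $y\ge-1$, independence and Lemma (B) give
$$\begin{aligned}
P(M^*+c/q\le y)&\le\exp\Big\{-\sum_{i=0}^{N-1}P(R>y+ci/q)\Big\}\\
&\le\exp\Big\{-\frac qc\int_y^{y+K}P(R>t)\,dt\Big\}\\
&=\exp\{-(1-p^K)\,h(y+1-r)\}.
\end{aligned}$$
For $y<-1$ the left side is zero. Thus $M^*+c/q+1-r$ is stochastically at least $h^{-1}(\mathcal E/(1-p^K))$. Letting $r\to\infty$ and then $K\to\infty$ proves the limit. Taking $f(y)=y$, and using Theorem 1 and Lemma (A), we obtain (1).

**5. Unequal coins and arbitrary costs.** We continue to assume that the tosses are independent, but now toss $k$ results in a head with probability $p_k=1-q_k$, where
$$0<p_k\le p .$$
The payoff for stopping at time $k$ is $\phi(k)=r_k-C_k$, where $C_0,\ldots,C_n$ are arbitrary real numbers. Write $V$ for the value of this game and $M=\max_{0\le k\le n}\phi(k)$.

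For $z>0$, let $J(z)$ be the least integer $j\ge0$ with $z\le j+1/q$, and define
$$\Psi(z)=\big[\,q\,p^{p/q}\,(z-J(z))\,\big]^{p^{J(z)}}. \tag{10}$$
Equivalently, $\Psi(z)=qp^{p/q}z$ for $z\le1/q$, and $\Psi(z+1)=\Psi(z)^p$ for $z\ge p/q$. The function $\Psi$ is continuous and increases from $0$ to $1$. We have $z>J(z)$, and
$$\frac{\Psi'(z)}{\Psi(z)}=\frac{p^{J(z)}}{z-J(z)}\le\frac{p^j}{z-j}\qquad(0\le j\le J(z)). \tag{11}$$
The inequality holds because, for $1\le l\le J(z)$, we have $z-l>p/q$ and hence $p(z-l+1)<z-l$. It follows from (11) that
$$\Psi(z)/(z-j)\ \text{ is nonincreasing on }\{z:J(z)\ge j\}. \tag{12}$$

THEOREM 3. *For every game of this section and every $z>0$,*
$$P(M\le V+z)\ge\Psi(z). \tag{13}$$

For proof, put $y=V+z$. Let $v_s$ be the optimal expected payoff from time $s$ on, given $r_s=0$. Then $v_0=V$ and $v_s\ge-C_s$. Also $v_s\ge v_{s+1}$, since one may toss once and then play as though the result had been a tail. Put
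$$z_s=y-v_s,\qquad u_s=P(\phi(k)\le y\text{ for }s\le k\le n\mid r_s=0),$$
so that $z=z_0\le z_1\le\cdots\le z_n$.

It is tempting to compare $u_s$ with $\Psi(z_s)$. The induction works instead with a suitably later term of the sequence $(z_s)$, which we now choose.

Let $T(s)$ be the least $t$ with $s<t\le n$ and $t-s-C_t>y$. If there is no such $t$, put $T(s)=n$; in that case $u_s=1$. The function $T$ is nondecreasing. Therefore
$$G_s(\zeta)=z_{\min(s+J(\zeta),\,T(s))}\qquad(\zeta>0)$$
is nondecreasing in both $s$ and $\zeta$, and it takes finitely many positive values. Let $\zeta_s$ be the largest fixed point of $G_s$. If $G_s(\zeta)\ge\zeta$, iteration leads to a fixed point which is at least $\zeta$. Hence
$$z_s\le\zeta_s\le\zeta_{s+1},\qquad G_s(\zeta)<\zeta\quad\text{for }\zeta>\zeta_s. \tag{14}$$
We prove by backward induction that
$$u_s\ge\Psi(\zeta_s). \tag{15}$$
The case $s=0$ gives (13).

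If there is no $t$ as above, and in particular if $s=n$, then (15) is trivial. Otherwise write $T=T(s)$, so that $T-s-C_T>y$. Put
$$\pi(i,k)=p_{i+1}\cdots p_k,\qquad w_i=1/\pi(i,T),$$
an empty product being $1$. Summation by parts shows that, for any sequence $(U_l)$ and any $m<T$,
$$\sum_{l=m+1}^T\pi(m,l-1)q_lU_l=U_m+\pi(m,T)\Big[\sum_{i=m}^{T-1}w_i(U_{i+1}-U_i)-U_T\Big]. \tag{16}$$
Conditioning on the first tail after time $s$, and noting that $-C_s\le V<y$, we find
$$u_s=\sum_{l=s+1}^T\pi(s,l-1)q_lu_l .$$
By the induction hypothesis and (16), it therefore suffices to show that
$$\sum_{i=s}^{T-1}w_i\,[\Psi(\zeta_{i+1})-\Psi(\zeta_i)]\ge\Psi(\zeta_T). \tag{17}$$

Put $j=J(\zeta_s)$ and $m=s+j$. If $m\ge T$, then
$$\zeta_s=z_T\le y+C_T<T-s\le j,$$
which contradicts $\zeta_s>J(\zeta_s)$. So $m<T$ and $\zeta_s=z_m$.

A player with $r_m=0$ may stop at $T$ if tosses $m+1,\ldots,T$ are all heads, and otherwise play optimally after the first tail. In the first event he receives $T-m-C_T>y-j$. Consequently
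$$z_m\le\sum_{l=m+1}^T\pi(m,l-1)q_lz_l+\pi(m,T)\,j ,$$
which by (16) says that
$$\sum_{k=m}^{T-1}w_k(z_{k+1}-z_k)\ge z_T-j. \tag{18}$$

For $\zeta_s<\zeta\le\zeta_T$, define $i=i(\zeta)$ by $\zeta_i<\zeta\le\zeta_{i+1}$. The left side of (17) is the integral of $w_{i(\zeta)}\Psi'(\zeta)$ over this interval. Since $w_i\ge1$, the range $z_T<\zeta\le\zeta_T$ contributes at least $\Psi(\zeta_T)-\Psi(z_T)$.

In the remaining range $z_m<\zeta\le z_T$, define also $k=k(\zeta)$ by $z_k<\zeta\le z_{k+1}$. By (14), $G_i(\zeta)<z_{k+1}$, so that
$$\min(i+J(\zeta),\,T(i))\le k.$$
But $T(i)\ge T>k$. Hence $k-i\ge J(\zeta)$, and so $w_i\ge p^{-J(\zeta)}w_k$. Using (11), then $J(\zeta)\ge j$, and then (12), we obtain
$$w_i\Psi'(\zeta)\ge w_k\frac{\Psi(\zeta)}{\zeta-J(\zeta)}\ge w_k\frac{\Psi(\zeta)}{\zeta-j}\ge w_k\frac{\Psi(z_T)}{z_T-j}.$$
On integrating and applying (18), we see that this range contributes at least $\Psi(z_T)$. This proves (17) and the theorem.

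COROLLARY. *For every game of this section,*
$$P(M\le V+1/q)\ge p^{p/q}>1/e,\qquad EM-V\le\int_0^\infty(1-\Psi(z))\,dz .$$

THEOREM 4. *For each $z>0$, $\Psi(z)$ is the infimum of $P(M\le V+z)$ over all games of this section. If $z\ge p/q$, it is already the infimum over Starr's games with $p_k=p$ and $c=0$.*

For proof, let $0<\rho\le p$, and put
$$\kappa(u)=\max_{i\in\mathbb Z}\rho^i(u+i).$$
The maximum occurs when $u+i$ lies in $I_\rho=[\rho/(1-\rho),\,1/(1-\rho)]$. By (11), therefore, $\kappa=\Psi/\Psi'$ on $I_\rho$, and on all of $[p/q,\infty)$ when $\rho=p$. Let $[a,a']$ be an interval on which this identity holds, and fix
$$0<t<\int_a^{a'}\frac{du}{\kappa(u)}=\log\frac{\Psi(a')}{\Psi(a)}. \tag{19}$$

A *stage* consists of $n=\lceil t\rho^{-r}/(1-\rho)\rceil$ tosses of a coin with probability $\rho$ of heads, where $r$ is a positive integer. Stopping at time $k$ pays $r_k-r$, and a player who has not stopped may take $-a'$ at the end. We claim that, as $r\to\infty$,

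(i) the probability that all the payoffs are negative tends to $e^{-t}$;

(ii) the value of the stage is eventually less than $-a$.

The number of runs, empty ones included, is asymptotic in probability to $t\rho^{-r}$. Each reaches length $r$ with probability $\rho^r$, independently of the others. This gives (i).

For (ii), allow the player $N=\lceil n(1-\rho)+n^{2/3}\rceil$ complete runs instead of $n$ tosses, with $-a'$ paid at the $N$th tail. He can imitate any policy for the stage unless $N$ tails occur among the first $n$ tosses. That event has probability at most $\exp(-2n^{1/3})$, and on it he loses at most $n+a'$. So it suffices to bound the value of the new game.

Let $-\eta_l$ be this value when $l$ runs remain. Within a run the only decision is the length $r+i$ at which to stop. Hence, for $r\ge a'$,
$$\eta_0=a',\qquad\eta_{l+1}=\eta_l-\rho^r\kappa(\eta_l).$$
This is Euler's scheme, with step $\rho^r$, for the equation $\dot\eta=-\kappa(\eta)$. Since $\kappa$ is locally Lipschitz and $N\rho^r\to t$, we have $\eta_N\to\eta(t)$. By (19), $\eta(t)>a$. This proves (ii).

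Now let $z'>z$, and divide $[z,z']$ into finitely many intervals $[a,a']$ of the above kind. Play the corresponding stages from left to right, deleting the terminal options. Separate the stages by tosses which are certain to be tails, and choose the $C_k$ to give the stated payoffs. Working backward with (ii), we find $V<-z$ when every $r$ is large. Hence
$$P(M\le V+z)\le P(M<0).$$
By (i) and (19), the right side can be made arbitrarily close to $\Psi(z)/\Psi(z')$. By continuity, the separating tosses may be given small positive probabilities of heads. Letting $z'\to\infty$ proves the first assertion.

If $z\ge p/q$, one stage with $\rho=p$ suffices. Apart from a constant added to every payoff, that stage is Starr's game with $c=0$. This proves the second assertion.

**6. Numerical results.** The table gives the constants of Theorem 1 and the probability in the Corollary.

| $p$ | $p/q$ | $\omega$ | $\Delta(p)$ | $p^{p/q}$ |
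|---|---|---|---|---|
| .10 | 0.111 | 0.422 | 0.533 | .774 |
| .25 | 0.333 | 0.529 | 0.862 | .630 |
| .50 | 1.000 | 0.890 | 1.890 | .500 |
| .75 | 3.000 | 2.030 | 5.030 | .422 |
| .90 | 9.000 | 5.487 | 14.487 | .387 |

For example, with a fair coin and $c=2^{-11}$, Table 2 of [10] gives the player $9.001$ when the horizon is unlimited. By Theorem 1 a prophet can expect at most $10.891$.

From the series in (1) and from Lemma (A),
$$\Delta(p)\to 1/e\quad(p\to0),\qquad\qquad q\,\Delta(p)\to1+\gamma\quad(p\to1).$$
The first limit is the constant of [6] and [9] for bounded observations. The second is the constant $\gamma$ for exponential observations, increased by $1$ because the player cannot see when a run will end.

**7. Concluding. A related game.** Although Theorem 3 is sharp at every $z$, the extremal games depend on $z$, and we do not claim that the integral in the Corollary is sharp. For $p=\frac12$, our results place the best bound on $EM-V$ over the games of Section 5 between $1.89$ and $2.36$. We have not determined it.

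Finally, bounded advantage depends on the way in which a run is rewarded. In the doubling game of Section 6 of [10], an initial run of length $k$ pays $2^k-1$, and with a fair coin the value is $0$. From the initial run alone a prophet obtains $E2^{\min(R,n)}-1=n/2$. In that game, therefore, his advantage grows without bound.
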